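\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathcal{P}_n}

\begin{document}

\title{Robust and Exponential Memory Bounds\\ from $k$-Contextuality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Teo et al.\ showed that a hidden Markov model needs at least $k$ latent states to represent a strongly $(k-1)$-contextual translation task to finite relative entropy. Their bound amounts to only $\log_2 k$ bits, and it does not apply to models that make mistakes. We strengthen it in both respects. First, with fewer than $k$ states the probability of a valid translation decays exponentially in the input length, and the contextuality number marks exactly where this decay sets in. Second, when contexts have at most three tokens and the output alphabet is fixed, finite relative entropy requires $2^{\Omega(k)}$ states. This growth is optimal, and it fails for contexts of four tokens. We then prove that $n$-qubit Pauli measurements have contextuality number $2^{n^2/4\pm O(n)}$, even if any fixed fraction below one half of each context may be answered wrongly. Sequences of commuting Pauli measurements therefore cost $\Theta(n^2)$ classical bits at every fixed total variation error below one. For arbitrary Pauli sequences we determine this cost to be $n^2/2\pm O(n)$ bits, the same as for error-free simulation.
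\end{abstract}

\begin{IEEEkeywords}
contextuality, hidden Markov models, memory lower bounds, quantum advantage
\end{IEEEkeywords}

\section{Introduction}

A memory lower bound helps identify candidates for quantum advantage in learning if it is large and if it applies to the imperfect models that training produces. We ask how far bounds derived from \emph{contextuality} meet these two requirements.

Our starting point is the work of Teo, Yang, Sud, Tomesh, Chong and Anschuetz~\cite{teo}. They call a translation task strongly $k$-contextual if no $k$ context-independent value assignments account for all of its contexts. Their main result, Lemma~1 of~\cite{teo}, states that a hidden Markov model (HMM) needs $k$ states to simulate a strongly $(k-1)$-contextual task to finite relative entropy. Finite relative entropy means here that the HMM never produces an invalid translation.

Similar exactness requirements run through the subject. They appear in the memory cost of contextuality~\cite{kleinmann,fagundes,trandafir}, in related covering measures~\cite{horodecki,yang}, and in separations between sequence models~\cite{gao,ahhg,ag}. Karanjai, Wallman and Bartlett~\cite{kwb} gave a bound of about $n^2/2$ bits for error-free simulation of $n$-qubit Pauli measurements and suggested extending it to small error; a recent treatment~\cite{yang2} still assumes exactness. Prakash~\cite{prakash} bounds automata by a chromatic number $\chi$, and shows that this bound survives soundness error $1/(4\chi)$ but can collapse at constant error.

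We prove two stronger conclusions from the hypothesis of~\cite{teo}. Theorem~\ref{thm:robust} shows that $k$ states are necessary at \emph{every} fixed total variation error below one, on inputs whose length is linear in the context size. Theorem~\ref{thm:exp} keeps the original error criterion and raises the bound from $k$ to $2^{\Omega(k)}$ states, for a fixed output alphabet and contexts of at most three tokens. Together with matching examples, these results determine the best bound in terms of $k$, up to constants, in each regime of Table~\ref{tab:summary}.

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
 & Ref.~\cite{teo} & Optimal bound \\ \hline
Finite relative entropy, $r=2,3$ & $k$ & $2^{\Theta(k)}$ \\
Finite relative entropy, $r\ge4$ & $k$ & $\Theta(k)$ \\
Fixed error in $(0,1)$, $r\ge2$ & none & $\Theta(k)$
\end{tabular}
\caption{Number of states forced by strong $(k-1)$-contextuality, for a fixed output alphabet and contexts of at most $r$ tokens.}
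\label{tab:summary}
\end{table}

We then turn to Pauli measurements. Bankston~\cite{bankston} used spectral methods to bound the fraction of Pauli contexts that one assignment can satisfy. We show that the largest such fraction is $2^{-n^2/4\pm O(n)}$, which determines the contextuality number (Theorem~\ref{thm:pauli}). The same estimate lets us extend the bound of~\cite{kwb} to every fixed error below one without losing its leading constant (Theorem~\ref{thm:all}). Bounded-error quantum memory advantages are not new in themselves: one-way communication gives exponential gaps~\cite{bjk}, and quadratic gaps have recently appeared there as well~\cite{anselm,gavinsky}. Our contribution for the Pauli tasks is the pair of sharp constants $1/4$ and $1/2$.

Sec.~\ref{sec:background} fixes notation. Sec.~\ref{sec:robust} proves the two general bounds, and Sec.~\ref{sec:bench} tests them against explicit models. Sec.~\ref{sec:pauli} finds the contextuality of Pauli models, and Sec.~\ref{sec:learning} derives the consequences for sequence learning. Two operator estimates are proved in the Appendix.

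\section{Background}\label{sec:background}

\subsection{Hidden Markov models}

Let $X$ and $O$ be finite input and output alphabets, with $d:=|O|\ge2$. An HMM has a set $\varLambda$ of $m$ latent states. When it reads a token $x$ in state $\lambda$, it emits $o$ with probability $q(o\mid\lambda,x)$ and moves to $\lambda'$ with probability $t(\lambda'\mid\lambda,x,o)$. We allow a random initial state, which includes the fixed initial state of~\cite{teo} as a special case. The distribution of outputs on an input word $\bm x$ is written $p(\cdot\mid\bm x)$.

We compare distributions by the total variation distance $\frac12\|P-Q\|_1$ and the relative entropy $D(P\|Q)=\sum P\ln(P/Q)$.

\subsection{The contextuality framework}

Following Abramsky and Brandenburger~\cite{ab}, an \emph{empirical model} $(X,O,\mathcal M,\{e_C\})$ consists of a cover $\mathcal M$ of $X$ by \emph{contexts} and a distribution $e_C$ on $O^C$ for each context $C$. The marginals of these distributions agree on intersections. We write $S_C$ for the support of $e_C$ and put $r:=\max_C|C|$.

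A \emph{global assignment} $g:X\to O$ \emph{satisfies} $C$ if $g|_C\in S_C$. The model is \emph{strongly $k$-contextual}~\cite{teo} if $\mathcal M$ cannot be split into $k$ parts, each satisfied by a single global assignment. Let $\kappa$ be the least number of global assignments that together satisfy every context. Then
\begin{equation}
\text{strongly $(k-1)$-contextual}\iff\kappa\ge k,
\end{equation}
and the contextuality number of~\cite{teo} is $\kappa-1$.

A word $\bm x=x_1\cdots x_\ell$ is \emph{admissible} if its tokens lie in one context $C$. Its target distribution $e(\cdot\mid\bm x)$ is the law of $s(x_1)\cdots s(x_\ell)$ for $s\sim e_C$. Call an output \emph{valid} if it has positive target probability, and let $v(\bm x)$ be the probability that the HMM produces a valid output. The criterion of~\cite{teo} is $D(p\|e)<\infty$, which is equivalent to $v(\bm x)=1$. Testing the event of validity shows that, on each word,
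\begin{equation}\label{eq:dist}
\tfrac12\|p-e\|_1\ge1-v(\bm x),\qquad D(e\|p)\ge-\ln v(\bm x).
\end{equation}
The second quantity is the excess log-loss that maximum likelihood training minimizes.

Tokens may repeat, and a repeated token must receive the same output. Repetition is already used in the proof in~\cite{teo}, which supplies a whole context followed by further tokens from it. It cannot be dropped. Without repetition, a two-state machine that emits $0$ and then $1$ is valid for all the models of Sec.~\ref{sec:anti}, whose $\kappa$ is unbounded.

\section{Robust strong \texorpdfstring{$k$}{k}-contextuality}\label{sec:robust}

\subsection{Definition}

We measure how badly an assignment fails on a context by
\begin{equation}
\Delta(g,C):=\min_{s\in S_C}\frac{|\{x\in C:g(x)\ne s(x)\}|}{|C|}.
\end{equation}
For $0<\delta\le1$, let $\kappa_\delta$ be the least size of a set of global assignments that contains, for every context $C$, some $g$ with $\Delta(g,C)<\delta$. Clearly $\kappa_\delta\le\kappa$. A nonzero value of $\Delta$ is at least $1/r$, so
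\begin{equation}\label{eq:kr}
\kappa_{1/r}=\kappa.
\end{equation}

A word $\bm w$ over $C$ is \emph{determining} if any two elements of $S_C$ differ on one of its tokens. A list of all the tokens of $C$ is always determining.

\subsection{Proof of the memory lower bound at any error}

\begin{theorem}[Strong $k$-contextuality is a sharp threshold]\label{thm:robust}
Fix an empirical model.
\begin{enumerate}
\item[(a)] For every HMM with fewer than $\kappa_\delta$ states there is a context $C$ with the following property. If $\bm w$ is determining for $C$, $T\ge0$, and $\bm y$ is uniform on $C^T$, then
\begin{equation}\label{eq:decay}
\E_{\bm y}\,v(\bm w\bm y)\le(1-\delta/2)^T.
\end{equation}
\item[(b)] Suppose the model is strongly $(k-1)$-contextual and $0<\varepsilon<1$. An HMM with total variation error at most $1-\varepsilon$ on all admissible words of length at most $r+\lceil2r\ln(1/\varepsilon)\rceil$ has at least $k$ states.
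\item[(c)] Some HMM with $\kappa$ states has $v(\bm x)\ge1/\kappa$ on all admissible words, and its total variation error is bounded away from one uniformly in the length.
\end{enumerate}
\end{theorem}

The idea is that each latent state carries a table of values, as in the deterministic automata of~\cite{kleinmann}. With too few states, one context defeats all the tables at once. Every new token from that context then carries a fresh risk of error, whichever state the machine has moved to.

\begin{proof}
(a) Let $g_\lambda(x)$ be a most likely output under $q(\cdot\mid\lambda,x)$. Any other output has probability at most $1/2$. There are fewer than $\kappa_\delta$ assignments $g_\lambda$, so some context $C$ has $\Delta(g_\lambda,C)\ge\delta$ for all $\lambda$. Hence, for all $\lambda\in\varLambda$ and $s\in S_C$,
\begin{equation}\label{eq:step}
\frac1{|C|}\sum_{y\in C}q\bigl(s(y)\mid\lambda,y\bigr)\le1-\frac\delta2.
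\end{equation}
Condition on the run of the HMM on $\bm w$. If its outputs are invalid, so is every continuation. Otherwise they determine a unique $s\in S_C$, and a valid continuation must answer each $y_j$ with $s(y_j)$. The token $y_j$ is independent of the run that precedes it. By Eq.~\eqref{eq:step}, it is answered correctly with conditional probability at most $1-\delta/2$. Multiplying over $j$ gives Eq.~\eqref{eq:decay}.

(b) Suppose $m<k\le\kappa$. By Eq.~\eqref{eq:kr}, part (a) applies with $\delta=1/r$. Let $\bm w$ list $C$ and take $T=\lceil2r\ln(1/\varepsilon)\rceil$. Some $\bm y$ has $v(\bm w\bm y)<\exp(-T/(2r))\le\varepsilon$. By Eq.~\eqref{eq:dist}, the error on this word exceeds $1-\varepsilon$.

(c) Take $\kappa$ assignments that satisfy all contexts. The HMM chooses one uniformly as its initial state and answers according to it forever. On each admissible word, some valid output has probability at least $1/\kappa$. The error is thus at most $1-\min\{1/\kappa,e_{\min}\}$, where $e_{\min}$ is the smallest nonzero value of any $e_C$.
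\end{proof}

The case $\delta=1/r$, $T=1$ of part (a) is Lemma~1 of~\cite{teo}. Parts (a) and (c) give the contextuality number an exact operational meaning: $\kappa$ is the least number of states for which $\inf_{\bm x}v(\bm x)>0$ is achievable. With fewer states, Eq.~\eqref{eq:dist} and Jensen's inequality show that the mean excess log-loss on the words $\bm w\bm y$ is at least $T/(2r)$.

\subsection{Proof of the exponential lower bound}

\begin{theorem}[Small contexts force exponentially many states]\label{thm:exp}
Let an empirical model with $r\le3$ be strongly $(k-1)$-contextual. If an HMM with $m$ states achieves finite relative entropy on all admissible words of length at most three, then
\begin{equation}
m>\frac1{\sqrt d}\exp\left(\frac{k-1}{6d^3}\right).
\end{equation}
If $r=d=2$, then moreover $m>2^{k-2}$.
\end{theorem}

The proof of Theorem~\ref{thm:robust} ignores the transitions of the HMM. Here we use them to color the tokens, in such a way that the machine cannot tell a run of equally colored tokens from repetitions of a single token. Each context is then satisfied by shifting one fixed assignment by a function of the color. A logarithmic number of shifts suffices, by the standard random construction of covering arrays (cf.~\cite{ks}).

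\begin{proof}
Choose an initial state $\lambda_0$ of positive probability. For each pair $(\lambda,x)$, choose an output and a next state that together have positive probability. Every run of the resulting deterministic machine is a possible run of the HMM, so it is valid on admissible words of length at most three. Write $\lambda_0\cdot\bm x$ for its state after reading $\bm x$, and $g(x)$ for its output on the one-token word $x$. Give $x$ the color
\begin{equation}
c(x):=(\lambda_0\cdot x,\ \lambda_0\cdot xx)\in\varLambda^2.
\end{equation}
The word $xxx$ is admissible, so all three outputs on it equal $g(x)$.

We claim that if $j\le3$ and $x_1,\dots,x_j$ have the same color $(\alpha,\beta)$, then the output on $x_1\cdots x_j$ is $g(x_1)\cdots g(x_j)$. After $x_1$ the machine is in state $\alpha=\lambda_0\cdot x_2$. It therefore treats $x_2$ as it treats the second token of $x_2x_2x_2$: it emits $g(x_2)$ and moves to $\beta$. Since $\beta=\lambda_0\cdot x_3x_3$, it then emits $g(x_3)$. This proves the claim.

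Identify $O$ with $\mathbb Z_d$ and fix a context $C$. As $|C|\le3$, at most one color occurs more than once in $C$. List the tokens of $C$, putting those of the repeated color first if there is one. The outputs on this word form some $s\in S_C$. By the claim, $s=g$ on the tokens of the repeated color, so $s-g$ is constant on each color class of $C$. Consequently $g+h\circ c$ satisfies $C$ whenever $h:\varLambda^2\to\mathbb Z_d$ takes certain prescribed values on at most three colors.

There are at most $(dm^2)^3$ such prescriptions. A uniformly random $h$ meets each with probability at least $d^{-3}$. Draw $N=\lceil3d^3\ln(dm^2)\rceil$ functions independently. The expected number of prescriptions that none of them meets is at most
\begin{equation}
(dm^2)^3(1-d^{-3})^N<1.
\end{equation}
Hence $k\le\kappa\le N<1+3d^3\ln(dm^2)$, which rearranges to the first bound.

Now let $r=d=2$. Encode the state $\lambda_0\cdot x$ by bits $b_1(x),\dots,b_L(x)$, where $L=\lceil\log_2m\rceil$. A context not satisfied by $g$ must be a pair $\{x,y\}$. The runs on $xy$ and $yx$ show that flipping either one of $g(x)$ and $g(y)$ satisfies it. Also $\lambda_0\cdot x\ne\lambda_0\cdot y$, since otherwise the output on $xy$ would be $g(x)g(y)$. So $b_i(x)\ne b_i(y)$ for some $i$, and $g+b_i$ satisfies the context. Therefore $k\le1+L<2+\log_2m$.
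\end{proof}

\section{Benchmarking the bounds}\label{sec:bench}

Two families of models supply the upper bounds in Table~\ref{tab:summary}.

\subsection{Anticorrelation models}\label{sec:anti}

For $k\ge2$, take $2^{k-1}+1$ tokens. Every pair is a context, with outputs uniform on $\{01,10\}$. A list of assignments satisfies all contexts exactly when it gives the tokens distinct binary labels. Thus $\kappa=k$, as in the classical problem of covering a graph by bipartite subgraphs~\cite{hhm}.

A machine can remember its first token, answer $0$ on that token, and answer $1$ on all others. It is always valid and has $2^{k-1}+2$ states. So the bound $m\ge2^{k-2}+1$ of Theorem~\ref{thm:exp} is tight within a factor of two.

At a fixed error $\varepsilon>0$, standard fingerprinting applies, as it does in~\cite{prakash}. Let $B=\lceil2/\varepsilon\rceil$. By Chernoff and union bounds, there is a list of $O(Bk)$ maps $X\to\{1,\dots,B\}$ in which any two tokens collide under at most a fraction $2/B$ of the maps. On its first token $x_1$, a machine draws a map $h$ from the list and a fair bit $b$, and stores $(h,h(x_1),b)$. It answers $b$ on tokens with the stored hash and $1-b$ on the rest. This uses $O(k/\varepsilon^2)$ states and has error at most $\varepsilon$ on every admissible word. The linear growth in Theorem~\ref{thm:robust} is therefore optimal even at small fixed error.

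\subsection{Parity models}

\begin{proposition}[Four tokens allow linearly many states]\label{prop:four}
For every $k\ge2$ there is a strongly $(k-1)$-contextual model with $r=4$ and $d=2$ that an HMM with $2k+1$ states simulates to finite relative entropy on all admissible words.
\end{proposition}

\begin{proof}
The tokens are pairs $(i,u)$ with $1\le i\le2k$ and $u\in\{0,1\}^{2k}$. The contexts are the sets
\begin{equation}
\{(i,u),(i,u'),(j,z),(j,z')\}
\end{equation}
with $i\ne j$, $u_j\ne u'_j$ and $z_i\ne z'_i$. Each $e_C$ is uniform on the outputs of odd parity. All marginals on three or fewer tokens are uniform, so this is an empirical model.

Define $g_i(i,u)=0$ and $g_i(j,z)=z_i$ for $j\ne i$. Then $g_i$ satisfies every context containing a token with index $i$. The HMM stores the index $i$ of its first token and answers by $g_i$ throughout. With its initial state, it has $2k+1$ states.

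Now take $\kappa$ assignments that satisfy all contexts, and let $F_i(u)\in\{0,1\}^\kappa$ list their values at $(i,u)$. For $i\ne j$, draw an arc $i\to j$ if $u_j$ is a function of $F_i(u)$. Since $\kappa$ bits determine at most $\kappa$ coordinates of $u$, every out-degree is at most $\kappa$. Suppose no arc joins $i$ and $j$. Then there is a context with $F_i(u)=F_i(u')$ and $F_j(z)=F_j(z')$, and all $\kappa$ assignments have even parity on it. This is impossible, so $2k\kappa\ge\binom{2k}2$. As $\kappa$ is an integer, $\kappa\ge k$.
\end{proof}

\section{Finding the strong \texorpdfstring{$k$}{k}-contextuality of Pauli models}\label{sec:pauli}

Let $\Pn=\{I,\mathsf X,\mathsf Y,\mathsf Z\}^{\otimes n}$ be the set of Pauli strings. The \emph{Pauli model} has tokens $\Pn$ and outputs $\pm1$. Its contexts are the maximal commuting subsets of $\Pn$, and $e_C$ is the result of measuring $C$ on the maximally mixed state.

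We use the following standard facts~\cite{gottesman,aaronson}. A context $C$ has $2^n$ elements and is generated, up to phases, by $n$ independent strings. Its joint eigenbasis consists of $2^n$ \emph{stabilizer states}
\begin{equation}\label{eq:stab}
\psi=2^{-n}\sum_{P\in C}s_\psi(P)\,P,
\end{equation}
whose sign functions $s_\psi$ make up $S_C$. The number of contexts is $L_n=\prod_{j=1}^n(2^j+1)$, and
\begin{equation}\label{eq:Ln}
2^{n(n+1)/2}\le L_n<3\cdot2^{n(n+1)/2}.
\end{equation}
Clifford unitaries permute the signed strings and the stabilizer states. Any $j$ independent commuting signed strings are carried to $\mathsf Z_1,\dots,\mathsf Z_j$ by some Clifford unitary. In particular, the Clifford group is transitive on contexts, and $j$ independent commuting strings lie in exactly $L_{n-j}$ contexts. Finally, Pauli measurements take stabilizer states to stabilizer states.

\begin{theorem}[Contextuality of the Pauli model]\label{thm:pauli}
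For $0<\delta<1/2$,
\begin{equation}
2^{n^2/4}\left(\frac{(1-2\delta)^2}{50}\right)^{n}\le\kappa_\delta\le\kappa\le2^{n^2/4+O(n)}.
\end{equation}
\end{theorem}

The lower bound rests on the following estimate, proved in Appendix~\ref{apx:moment}.

\begin{lemma}[Moment bound]\label{lem:moment}
Let $A$ be a Hermitian operator on $n$ qubits with $|\tr(AP)|\le1$ for all $P\in\Pn$. Put $h=\log_2\max\{1,\tr A^2\}$. Then $h\le n$, and
\begin{equation}
\sum_\psi\bigl(\tr(A\psi)\bigr)^{2n}\le70^n\,2^{h^2/4},
\end{equation}
where the sum is over all stabilizer states.
\end{lemma}

To see where the exponent comes from, build a state that agrees with $A$ one generator at a time. There are effectively about $\tr A^2$ choices at each step. Restricting to an eigenspace of a typical string divides $\tr A^2$ by four, so the total is about $2^{h+(h-2)+\cdots}\approx2^{h^2/4}$.

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
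For $f:\Pn\to[-1,1]$, put $A_f=2^{-n}\sum_Pf(P)P$. Then $\tr(A_fP)=f(P)$. For a state $\psi$ of the context $C$,
\begin{equation}\label{eq:corr}
\tr(A_f\psi)=\frac1{|C|}\sum_{P\in C}f(P)s_\psi(P).
\end{equation}
Let $\gamma>0$. By Lemma~\ref{lem:moment}, at most $70^n2^{n^2/4}\gamma^{-2n}$ states have $\tr(A_f\psi)\ge\gamma$. By Eq.~\eqref{eq:Ln} and $70/\sqrt2<50$, the fraction of contexts that have such a state is at most
\begin{equation}\label{eq:frac}
2^{-n^2/4}\,(50/\gamma^2)^n.
\end{equation}
If $g$ is a global assignment and $\Delta(g,C)<\delta$, then some state of $C$ has $\tr(A_g\psi)>1-2\delta$. Taking $\gamma=1-2\delta$ gives the lower bound.

For the upper bound, consider the uniform superposition over a subspace $V\subseteq\mathbb F_2^n$. It is stabilized by $\mathsf X^a\mathsf Z^b$ for $a\in V$ and $b\in V^\perp$. No two operators of the form $\mathsf X^a\mathsf Z^b$ are negatives of each other. So one assignment $g$ agrees with the sign functions of all these states. Distinct subspaces give distinct contexts, and there are at least $2^{\lfloor n^2/4\rfloor}$ subspaces of dimension $\lfloor n/2\rfloor$.

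Conjugating the set $\{g(P)P\}$ by a uniformly random Clifford unitary gives another assignment. By transitivity, it satisfies any fixed context with probability at least $\beta=2^{\lfloor n^2/4\rfloor}/L_n$. By a union bound, some $\lceil\beta^{-1}\ln L_n\rceil=2^{n^2/4+O(n)}$ such assignments satisfy every context.
\end{proof}

The proof also shows that the largest family of pairwise nonorthogonal stabilizer states has size $2^{n^2/4+O(n)}$. The subspace states form such a family. Conversely, nonorthogonal states never give opposite signs to a string, so one assignment agrees with the whole family and Lemma~\ref{lem:moment} applies.

\section{Strong \texorpdfstring{$k$}{k}-contextuality in learning problems}\label{sec:learning}

We consider two translation tasks whose inputs are words over $\Pn$. In both, the target is the distribution of outcomes when the strings are measured in order on a maximally mixed state. A quantum model with $n$ qubits of memory samples it exactly. So does the HMM that starts in a uniformly random stabilizer state and tracks the state after each measurement. That HMM has
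\begin{equation}\label{eq:gk}
2^nL_n=2^{n^2/2+O(n)}
\end{equation}
states.

\subsection{Commuting sequences}

The first task is the Pauli model itself. Its inputs are restricted to compatible measurements, as in~\cite{teo,fagundes}.

\begin{corollary}\label{cor:comm}
Let $\bm x$ consist of $n$ generators of a uniformly random context, followed by $T$ independent uniform elements of that context. For every HMM with $m$ states and every $0<\gamma<1$,
\begin{equation}
\E\,v(\bm x)\le\left(\frac{1+\gamma}2\right)^{T}+m\,2^{-n^2/4}\left(\frac{50}{\gamma^2}\right)^{n}.
\end{equation}
\end{corollary}

\begin{proof}
Let $f_\lambda(P)$ be the mean output on $P$ in state $\lambda$. Call a context exceptional if one of its states $\psi$ has $\tr(A_{f_\lambda}\psi)\ge\gamma$ for some $\lambda$. By Eq.~\eqref{eq:frac}, the second term bounds the fraction of exceptional contexts. In any other context, the outputs on the generators fix a state $\psi$. By Eq.~\eqref{eq:corr}, each later token is answered correctly with conditional probability $(1+\tr(A_{f_\lambda}\psi))/2<(1+\gamma)/2$, where $\lambda$ is the current state.
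\end{proof}

Taking $\gamma=1/2$ shows that any fixed error below one requires $n^2/4-O(n)$ bits, already on words of length $n+O(1)$. With Eq.~\eqref{eq:gk}, the cost is $\Theta(n^2)$ bits. If $m\le2^{(1/4-\varepsilon)n^2}$ for a fixed $\varepsilon>0$, take $T=1$ and $\gamma=2^{-\varepsilon n/3}$. The last output, which is determined by the preceding data, is then correct with probability at most $1/2+2^{-\Omega(n)}$.

The proof does not depend on how the generators are processed. It applies equally when an unrestricted encoder reads all $n$ generators, answers them, and passes one of $m$ states to an HMM decoder. For such models the constant $1/4$ is optimal, since the encoder can pass the name of one of $\kappa$ assignments.

\subsection{Arbitrary sequences}

The second task allows all words over $\Pn$, as in~\cite{kwb}. An output is again called valid if it has positive target probability.

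\begin{theorem}[Tracking the stabilizer state is optimal at any error]\label{thm:all}
For every $T\ge1$ there is a distribution on words of length $2nT$ under which every HMM with $m\le2^{n^2/2-30n}$ states has
\begin{equation}
\E\,v(\bm x)\le(11/12)^T.
\end{equation}
Hence the memory cost at any fixed total variation error below one is $n^2/2\pm O(n)$ bits.
\end{theorem}

We prepare a random stabilizer state and then measure it in a second random context. A small latent state leaves the prepared state highly mixed on average, and the HMM must commit to each outcome before it sees the rest of the second context. We score the outcomes by their linear cross-entropy, as Kretschmer et al.~\cite{kretschmer} do for Haar-random states. The following lemma is proved in Appendix~\ref{apx:online}.

\begin{lemma}[Outputs chosen online]\label{lem:online}
Draw $P_1,\dots,P_n$ in turn, each uniformly among the nonidentity strings that commute with the earlier ones and are independent of them. Let a randomized rule choose each sign $o_j$ after seeing only $P_1,\dots,P_j$. Let $\phi$ be the state stabilized by all $o_jP_j$. Then, for every fixed Hermitian $B$,
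\begin{equation}
\E\,2^n\tr(B\phi)\le\tr B+16\sqrt{\tr B^2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Since $m\ge1$, we may assume $n\ge60$. The input consists of $T$ independent rounds. A round lists $n$ generators of a uniformly random context $C$. It continues with $P_1,\dots,P_n$, drawn as in Lemma~\ref{lem:online} independently of $C$, which generate a context $C'$. The outputs on the two halves specify stabilizer states $\psi$ of $C$ and $\phi$ of $C'$. Let $F$ be the event $\tr(\psi\phi)=0$. If $F$ occurs, the whole output is invalid. It suffices to show that $\Pr[F]\ge1/12$ for every latent state in which a round may start.

Let $\lambda$ be the latent state after the first half, and put $\rho_\lambda=\E[\psi\mid\lambda]$. This is a density matrix, so Lemma~\ref{lem:moment} applies to it with $h=0$. Each pair $(\lambda,\psi)$ has probability at most $1/L_n$, because $\psi$ determines $C$. Using $\E\tr\rho_\lambda^2=\E\tr(\rho_\lambda\psi)$ and Jensen's inequality,
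\begin{equation}
\begin{aligned}
\bigl(\E\tr\rho_\lambda^2\bigr)^{2n}
&\le\frac1{L_n}\sum_{\lambda,\psi}\bigl(\tr(\rho_\lambda\psi)\bigr)^{2n}\\
&\le m\,2^{-n^2/2}\,50^n\le2^{-24n}.
\end{aligned}
\end{equation}
Given $\lambda$, the state $\phi$ is independent of $\psi$ and is produced by an online rule. Lemma~\ref{lem:online} therefore gives
\begin{equation}\label{eq:xeb}
\E\,2^n\tr(\psi\phi)\le1+16\sqrt{\E\tr\rho_\lambda^2}\le\frac54.
\end{equation}

By Eq.~\eqref{eq:stab}, $2^n\tr(\psi\phi)=\sum_{P\in C\cap C'}s_\psi(P)s_\phi(P)$. The summand is a character of the group $C\cap C'$, taken modulo phases. So the sum is $0$ on $F$ and equals $R:=|C\cap C'|$ otherwise. Counting the elements and ordered pairs of $C'$ that lie in $C$ gives
\begin{align}
\E R&=1+\frac{2^n-1}{2^n+1}\ge1.99,\\
\E R^2&=1+3\,\frac{2^n-1}{2^n+1}+\frac{(2^n-1)(2^n-2)}{(2^n+1)(2^{n-1}+1)}\le6.
\end{align}
With Eq.~\eqref{eq:xeb}, we get $\E[R\,\mathbf 1_F]\ge0.74$. By Cauchy--Schwarz, $\Pr[F]\ge0.74^2/6>1/12$. The final assertion follows from Eqs.~\eqref{eq:dist} and~\eqref{eq:gk}.
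\end{proof}

\section{Discussion}

Strong $k$-contextuality was introduced as an obstruction to error-free simulation. We have shown that it locates exactly the number of states below which the probability of a valid translation must vanish on long inputs. For error-free simulation with small contexts, it forces a number of \emph{bits} linear in $k$. The Pauli model shows that the robust bound is specific to classical memory: its robust contextuality is $2^{n^2/4\pm O(n)}$, while a quantum memory of dimension $2^n$ suffices.

These results concern representation, and the quantum models we compare against are noiseless. We make no claim about the cost of training them. The general bounds also use the time-independent kernels and repeatable tokens specified in Sec.~\ref{sec:background}.

Two quantitative questions remain. We have not optimized the dependence of Theorem~\ref{thm:exp} on the output alphabet. For HMMs on commuting Pauli sequences, we place the memory cost between $n^2/4-O(n)$ and $n^2/2+O(n)$ bits, but we do not determine its leading constant.

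\appendix

\subsection{Proof of the moment bound}\label{apx:moment}

We first record some identities for a Hermitian operator $A$ on $n\ge1$ qubits. Write $f(P)=\tr(AP)$ for any signed string $P$. Orthogonality of the strings gives
\begin{equation}\label{eq:parseval}
\sum_{P\in\Pn}f(P)^2=2^n\tr A^2.
\end{equation}
Define $\chi(P,Q)=\pm1$ by $PQP=\chi(P,Q)Q$. Expanding $A$ in strings gives $\tr(PAPA)=2^{-n}\sum_{Q\in\Pn}\chi(P,Q)f(Q)^2$. The functions $\chi(\cdot,Q)$ are distinct characters, hence orthogonal, and so
\begin{align}
\sum_{P\in\Pn}\tr(PAPA)&=2^n(\tr A)^2,\label{eq:twirl}\\
\sum_{P\in\Pn}\bigl(\tr(PAPA)\bigr)^2&=\sum_{Q\in\Pn}f(Q)^4.\label{eq:fourth}
\end{align}

Let $\mathcal Q$ be the set of the $2(4^n-1)$ signed strings other than $\pm I$. For $P\in\mathcal Q$, fix a Clifford unitary $U$ with $UPU^\dagger=\mathsf Z_1$. Let $A_P$ be the operator on $n-1$ qubits obtained by compressing $UAU^\dagger$ to the subspace where the first qubit is $|0\rangle$. The stabilizer states fixed by $P$ are exactly the states $\psi=U^\dagger(|0\rangle\langle0|\otimes\psi')U$, with $\psi'$ a stabilizer state on $n-1$ qubits. For these, $\tr(A\psi)=\tr(A_P\psi')$. Expanding the projector $(I+P)/2$ gives
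\begin{align}
2\tr A_P&=\tr A+\tr(PA),\label{eq:trace}\\
4\tr A_P^2&=\tr A^2+2\tr(PA^2)+\tr(PAPA).\label{eq:compress}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Eq.~\eqref{eq:parseval} and $|f|\le1$ give $\tr A^2\le2^n$, so $h\le n$. Denote the sum in the lemma by $M_n(A)$. We use induction on $n$, starting from $M_0=1$. Let $n\ge1$ and $\sigma=2^h=\max\{1,\tr A^2\}$. For each string $Q$ on $n-1$ qubits, $\tr(A_PQ)$ is an average of two values of $f$. Thus every $A_P$ satisfies the hypothesis of the lemma.

\emph{Step 1: a recursion.} For $P\in\mathcal Q$, put $w(P)=f(P)^2+1/(2^n-1)$. Then
\begin{equation}\label{eq:weights}
w(P)\le2,\qquad2^{-n}\sum_{P\in\mathcal Q}w(P)\le2\sigma+3\le5\sigma.
\end{equation}
The number $\tr(A\psi)$ is the mean of $f$ over the $2^n$ signed strings that fix $\psi$. One of these is $I$, and $f(I)^2\le1$. By Cauchy--Schwarz,
\begin{equation}
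\bigl(\tr(A\psi)\bigr)^2\le2^{-n}\sum_{P\in\mathcal Q:\,P\psi=\psi}w(P).
\end{equation}
Multiply by $(\tr(A\psi))^{2n-2}$ and sum over $\psi$ to obtain
\begin{equation}\label{eq:rec}
M_n(A)\le2^{-n}\sum_{P\in\mathcal Q}w(P)\,M_{n-1}(A_P).
\end{equation}

\emph{Step 2: the typical loss of norm.} Put
\begin{equation}
\eta_P=\sigma^{-1}\bigl|2\tr(PA^2)+\tr(PAPA)\bigr|.
\end{equation}
Both traces are at most $\tr A^2$ in absolute value, so $0\le\eta_P\le3$. By Eq.~\eqref{eq:compress}, $\tr A_P^2\le\sigma(1+\eta_P)/4$. In the sum of $\eta_P^2$ over $\mathcal Q$, the cross terms for $P$ and $-P$ cancel. Apply Eq.~\eqref{eq:parseval} to $A^2$ and use Eq.~\eqref{eq:fourth} with $f^4\le f^2$. This gives
\begin{equation}\label{eq:eta}
2^{-n}\sum_{P\in\mathcal Q}\eta_P^2\le\frac{2\,(4\tr A^4+\tr A^2)}{\sigma^2}\le10,
\end{equation}
since $\tr A^4\le\sigma^2$ and $\tr A^2\le\sigma\le\sigma^2$.

\emph{Step 3: closing the induction.} Let $h_P=\log_2\max\{1,\tr A_P^2\}$ and $u=\log_2(1+\eta_P)\in[0,2]$. Then $0\le h_P\le\max\{0,h+u-2\}$, so
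\begin{equation}\label{eq:hp}
\frac{h_P^2}4\le\frac{(h+u-2)^2}4\le\frac{h^2}4-h+\frac{hu}2+1.
\end{equation}
For every $\eta\in[0,3]$ we have
\begin{equation}\label{eq:scalar}
(1+\eta)^{h/2}\le3+\sigma\eta^2.
\end{equation}
Indeed, if $\eta\le\sigma^{-1/4}$, the left side is at most $\exp(\frac h22^{-h/4})$. The exponent is largest at $h=4/\ln2$, where it is below $1.07<\ln3$. If $\sigma^{-1/4}\le\eta\le1$, the left side is at most $\sigma^{1/2}\le\sigma\eta^2$. If $1\le\eta\le3$, it is at most $\sigma\le\sigma\eta^2$.

The induction hypothesis and Eqs.~\eqref{eq:hp} and~\eqref{eq:scalar} give
\begin{equation}
M_{n-1}(A_P)\le70^{n-1}\,2^{h^2/4}\cdot\frac2\sigma\,(3+\sigma\eta_P^2).
\end{equation}
Insert this in Eq.~\eqref{eq:rec} and use Eqs.~\eqref{eq:weights} and~\eqref{eq:eta}:
\begin{equation*}
M_n(A)\le70^{n-1}2^{h^2/4}\cdot\frac2\sigma(15\sigma+20\sigma)=70^n2^{h^2/4}.\qedhere
\end{equation*}
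\end{proof}

\subsection{Proof of the bound for online outputs}\label{apx:online}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
Write $\|B\|=\sqrt{\tr B^2}$, and put
\begin{equation}
\theta_j=\sqrt{\frac{2^j}{4^j-1}},\qquad c_n=\prod_{j=1}^n(1+\theta_j)-1.
\end{equation}
Since $\theta_j\le\sqrt{4/3}\;2^{-j/2}$, we have $\sum_j\theta_j<2.8$ and hence $c_n<16$. We prove the lemma with $c_n$ in place of $16$, by induction on $n$. For $n=0$ both sides equal the scalar $B$.

Let $n\ge1$. Replacing $B$ by its traceless part lowers $2^n\tr(B\phi)$ and $\tr B$ by the same amount and does not increase $\|B\|$. So assume $\tr B=0$.

Condition on $P_1$ and $o_1$, and conjugate by the Clifford unitary chosen for $o_1P_1$ in Appendix~\ref{apx:moment}. The later tokens take the form $\pm\mathsf Z^{a_j}\otimes P'_j$. Here $P'_2,\dots,P'_n$ follow the same sampling process on $n-1$ qubits, the $a_j$ are independent fair bits, and each sign is determined by $(a_j,P'_j)$. Treating the $a_j$ as private randomness, the remaining outputs define an online rule on $n-1$ qubits. Its final state $\phi'$ satisfies $2^n\tr(B\phi)=2^{n-1}\tr(B'\phi')$, where $B'=2B_{o_1P_1}$. By induction,
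\begin{equation}\label{eq:onl}
\E\,2^n\tr(B\phi)\le\E\tr B'+c_{n-1}\,\E\|B'\|.
\end{equation}

The string $P_1$ is uniform on $\Pn\setminus\{I\}$. By Eq.~\eqref{eq:parseval} and Cauchy--Schwarz, $\E|\tr(P_1H)|\le\theta_n\|H\|$ for every Hermitian $H$. With Eq.~\eqref{eq:trace}, this gives $\E\tr B'\le\theta_n\|B\|$. The sum in Eq.~\eqref{eq:twirl} vanishes for $B$ and its identity term is nonnegative, so $\E\tr(P_1BP_1B)\le0$. Eq.~\eqref{eq:compress} now yields
\begin{equation}
\E\|B'\|^2\le\|B\|^2+2\theta_n\|B^2\|\le(1+\theta_n)^2\|B\|^2.
\end{equation}
The right side of Eq.~\eqref{eq:onl} is therefore at most $\bigl(\theta_n+c_{n-1}(1+\theta_n)\bigr)\|B\|=c_n\|B\|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{teo} M.~H. Teo, W.~Yang, J.~Sud, T.~Tomesh, F.~T. Chong, and E.~R. Anschuetz, ``$k$-Contextuality as a heuristic for memory separations in learning,'' arXiv:2507.11604, 2025.

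\bibitem{kleinmann} M.~Kleinmann, O.~G\"uhne, J.~R. Portillo, J.-\AA. Larsson, and A.~Cabello, ``Memory cost of quantum contextuality,'' \emph{New J. Phys.}, vol.~13, p.~113011, 2011.

\bibitem{fagundes} G.~Fagundes and M.~Kleinmann, ``Memory cost for simulating all quantum correlations from the Peres--Mermin scenario,'' \emph{J. Phys. A}, vol.~50, p.~325302, 2017.

\bibitem{trandafir} S.~Trandafir, C.~Kelleher, and A.~Cabello, ``Memory cost of quantum contextuality with Pauli observables,'' arXiv:2506.06869, 2025.

\bibitem{horodecki} K.~Horodecki \emph{et al.}, ``The rank of contextuality,'' arXiv:2205.10307, 2022.

\bibitem{yang} M.~Yang, ``Genuine global Kochen--Specker contextuality as classical coordination cost,'' arXiv:2606.23577, 2026.

\bibitem{gao} X.~Gao, E.~R. Anschuetz, S.-T. Wang, J.~I. Cirac, and M.~D. Lukin, ``Enhancing generative models via quantum correlations,'' \emph{Phys. Rev. X}, vol.~12, p.~021037, 2022.

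\bibitem{ahhg} E.~R. Anschuetz, H.-Y. Hu, J.-L. Huang, and X.~Gao, ``Interpretable quantum advantage in neural sequence learning,'' \emph{PRX Quantum}, vol.~4, p.~020338, 2023.

\bibitem{ag} E.~R. Anschuetz and X.~Gao, ``Arbitrary polynomial separations in trainable quantum machine learning,'' arXiv:2402.08606, 2024.

\bibitem{kwb} A.~Karanjai, J.~J. Wallman, and S.~D. Bartlett, ``Contextuality bounds the efficiency of classical simulation of quantum processes,'' arXiv:1802.07744, 2018.

\bibitem{yang2} M.~Yang, ``Quantum coordination advantages in AI state-tracking tasks: Semantic compilation and latent memory,'' arXiv:2608.11066, 2026.

\bibitem{prakash} S.~Prakash, ``Quantum memory advantage from contextuality,'' arXiv:2607.00507, 2026.

\bibitem{bankston} L.~Bankston, ``Hidden variables for Pauli measurements,'' arXiv:2212.09933, 2022.

\bibitem{bjk} Z.~Bar-Yossef, T.~S. Jayram, and I.~Kerenidis, ``Exponential separation of quantum and classical one-way communication complexity,'' \emph{SIAM J. Comput.}, vol.~38, pp.~366--384, 2008.

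\bibitem{anselm} R.~Anselm, M.~Ding, D.~Gilboa, and S.~Grewal, ``Optimal and verifiable quantum advantages in communication complexity,'' arXiv:2610.05585, 2026.

\bibitem{gavinsky} D.~Gavinsky, ``Asymptotic advantage of quantum one-way and SMP communication for total functions,'' arXiv:2611.07318, 2026.

\bibitem{ab} S.~Abramsky and A.~Brandenburger, ``The sheaf-theoretic structure of non-locality and contextuality,'' \emph{New J. Phys.}, vol.~13, p.~113036, 2011.

\bibitem{ks} D.~J. Kleitman and J.~Spencer, ``Families of $k$-independent sets,'' \emph{Discrete Math.}, vol.~6, pp.~255--262, 1973.

\bibitem{hhm} F.~Harary, D.~Hsu, and Z.~Miller, ``The biparticity of a graph,'' \emph{J. Graph Theory}, vol.~1, pp.~131--133, 1977.

\bibitem{gottesman} D.~Gottesman, ``Stabilizer codes and quantum error correction,'' Ph.D. dissertation, Caltech, 1997, arXiv:quant-ph/9705052.

\bibitem{aaronson} S.~Aaronson and D.~Gottesman, ``Improved simulation of stabilizer circuits,'' \emph{Phys. Rev. A}, vol.~70, p.~052328, 2004.

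\bibitem{kretschmer} W.~Kretschmer \emph{et al.}, ``Demonstrating an unconditional separation between quantum and classical information resources,'' arXiv:2509.07255, 2025.

\end{thebibliography}

\end{document}
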